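# The Cost of Learning the Relaxation Factor in Synchronous Double SOR Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-free double successive over-relaxation (SOR) Q-learning estimates its relaxation factor $w^*$ from observed self-loops, and its convergence was proved by assuming bounded iterates. We determine what this estimate costs in confidence and how far a better estimate can reduce the cost. We take synchronous sampling, step-sizes $b/(n+h)$, a fixed accuracy, and a horizon $H=1/(1-\gamma)\ge10$. Let $\kappa\ge1$ be the least exponent for which $(\log(1/\delta))^{\kappa+o(1)}$ rounds give failure probability $\delta$, in the worst case over problems with a given $w^*\in(1,H)$. For the published estimator, with averaging weights of order at least $1/n$, $\kappa$ tends to exactly $1+(2H-3)H/w^*$ as $b$ grows. An estimator that forgets slightly faster has $\kappa\le1+4H/w^*$ for every $b$. This is optimal up to a constant: every consistent estimator that reads only the sampled transitions and rewards has $\kappa\ge1+H/(10w^*)$, and none keeps the iterates below a deterministic bound. Learning the factor in this way is necessarily worse than using its true value when self-loops are rare, and can be much better when they are frequent.

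## I. Introduction

Q-learning [2] converges slowly on long-horizon problems and tends to overestimate action values. SOR Q-learning [4], which builds on Reetz's method [3], addresses the first defect through a relaxation factor $w^*$ determined by the self-loop probabilities of the Markov decision process (MDP). Double Q-learning [5] addresses the second by keeping two tables and tossing a coin to decide which one to update.

Shreyas [1] combined the two methods and made the result model-free by replacing $w^*$ with an estimate $w_n$. Convergence is proved there under the assumption, labelled (A3), that both tables stay below a constant. Whether such a bound holds, as it does for Q-learning [6], is left open. The analysis needs only that $w_n$ is bounded and tends to $w^*$, so it treats all consistent estimators alike.

We show that the choice of estimator decides how quickly the failure probability decays. We measure this by the confidence exponent $\kappa$, the power of $\log(1/\delta)$ in the number of rounds needed for a fixed accuracy. For large step-size constants, the estimator of [1] has a worst-case exponent of order $H^2/w^*$. Changing the estimator removes one factor of $H$, and no consistent estimator based on the samples can remove more.

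The main lower bound comes from the interaction of the three ingredients of [1]. Early samples may look exactly like those of an MDP with many self-loops, and a consistent estimator must then choose a large factor. The coin, which the estimator does not see, can divide these ordinary samples between the tables so that both tables grow.

### A. Related Works

Finite-time bounds for synchronous Q-learning and double Q-learning are given in [8] and [7]. The iterates of both algorithms are deterministically bounded.

The closest work is that of Chen, Maguluri and Zubeldia [9] on contractive stochastic approximation with multiplicative noise. They prove Weibull tail bounds for harmonic step-sizes and show by a scalar example that such tails are unavoidable. We borrow their mechanism, in which the error grows polynomially for about $\log(1/\delta)$ steps and then decays. Extensions cover averaged iterates [10] and Markovian noise [11]. Chandak [12] recovers sub-Gaussian bounds with step-sizes that depend on $\delta$.

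The impossibility results in [9]–[11] concern a prescribed recursion. They do not say whether a designer who selects the operator from the data can avoid the heavy tail. We answer that question for double SOR Q-learning, with a lower bound over all consistent sample-based estimators and an estimator that matches it. The idea of estimating a gain on a faster time scale than the iterates appears in Zap Q-learning [13], for a different purpose.

Write $H_*=H/w^*$. For synchronous sampling, step-sizes $b/(n+h)$, $\gamma\ge0.9$ and $1<w^*<H$, our contributions are as follows.

- The estimator of [1], with averaging weights of order at least $1/n$, has $\kappa\le1+(2H-3)H_*$. Examples with $O(H)$ states come within any prescribed relative error of this value once $b$ exceeds a constant that does not depend on $\gamma$ (Theorems 2 and 3).
- A new estimator has $\kappa\le1+4H_*$ on every MDP and for every $b$ (Theorem 2).
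- Every consistent estimator that reads only transitions and rewards has $\kappa\ge1+H_*/10$ on a two-state MDP, for every $b$ (Theorem 4).
- For each such estimator, (A3) with a deterministic constant is false. This holds for all deterministic Robbins–Monro step-sizes (Theorem 4).

Section II fixes the model and Section III describes the estimators. Section IV contains the upper and lower bounds, Section V compares them, and Section VI concludes.

## II. Preliminaries

Consider a finite MDP with transition probabilities $p^j_{ia}$, rewards $|r^j_{ia}|\le R$, mean rewards $r(i,a)$ and discount factor $\gamma\in(0,1)$. Set
$$
H=\frac1{1-\gamma},\qquad p=\min_{i,a}p^i_{ia},\qquad w^*=\frac1{1-\gamma p},\qquad H_*=\frac H{w^*},\qquad \lambda=\frac1{H_*}.
$$
The relaxed Bellman operator of [4] is
$$
U_wQ(i,a)=w\,r(i,a)+\sum_j\big(w\gamma p^j_{ia}+(1-w)\mathbf 1_{\{j=i\}}\big)\max_{a'}Q(j,a'). \tag{1}
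$$
At $w=w^*$ the coefficients in the sum are nonnegative and add up to $1-\lambda$. Thus $U_{w^*}$ is a contraction, and we denote its fixed point by $Q^*$.

The algorithm stores two tables $Q_n=(Q^A_n,Q^B_n)$, with $Q_0$ deterministic. In round $n\ge1$ it draws an independent successor $j=j_n(i,a)$ for every $(i,a)$ and tosses one independent fair coin. If the coin shows $A$, then $Q^B$ is unchanged and, for all $(i,a)$,
$$
\begin{aligned}
Q^A_n(i,a)={}&(1-\beta_n)Q^A_{n-1}(i,a)\\
&+\beta_n\Big[w_n\big(r^j_{ia}+\gamma Q^B_{n-1}(j,\pi^A(j))\big)+(1-w_n)Q^B_{n-1}(i,\pi^A(i))\Big].
\end{aligned}\tag{2}
$$
Here $\pi^A$ is greedy for $Q^A_{n-1}$, with a fixed tie-breaking order. We call the bracket the *target*. If the coin shows $B$, the tables exchange roles.

Unless stated otherwise, $\beta_n=b/(n+h)$, where $h\ge0$ and $0<b\le h+1$. This is the form used in the CartPole and bandit experiments of [1]. The *mass* of a set of rounds is the sum of their step-sizes. We write $t_n=\sum_{k\le n}\beta_k=b\log n+O(1)$.

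**Note 1.** The pseudocode in [1] prints $Q^A$ in the greedy choices for both updates, whereas its convergence proof uses symmetry between the tables. We use the symmetric version. Our examples have one action, so the lower bounds hold under either reading.

**Definition 1.** A *rule* chooses $w_n\in[1,H]$ as a deterministic function of the transitions and rewards of rounds $1,\dots,n-1$. It may use $\gamma$, the step-sizes and $Q_0$, but it does not read the coins or the updated tables. A rule is *consistent* on an MDP if $w_n\to w^*$ with probability one (w.p.1). It is *regular* on that MDP if, for every $\eta>0$,
$$
\mathbb P\Big(\sup_{k\ge n}|w_k-w^*|>\eta\Big)\le\exp\big(-n^{1-o(1)}\big).
$$

Let $\|\cdot\|$ denote the largest absolute entry, taken over both tables where appropriate.

**Definition 2.** Fix $\varepsilon>0$. The *confidence exponent* is
$$
\kappa=\inf\Big\{\nu\ge1:\ \mathbb P\big(\|Q_n-(Q^*,Q^*)\|>\varepsilon\big)\le e^{-n^{1/\nu}}\text{ for all large }n\Big\}.
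$$

Thus $(\log(1/\delta))^{\kappa+o(1)}$ rounds bring the failure probability permanently below $\delta$, and if $\kappa>1$ no smaller power does. All bounds below hold for every fixed $\varepsilon>0$.

The positive constants $c,C$ may change between lines. They may depend on the MDP, $Q_0$, the algorithm and fixed auxiliary parameters, but not on the round. We end this section with the concentration inequality that we need.

**Lemma 1** (Azuma–Hoeffding, maximal form [15]). *If $Z_k$ is a martingale with $Z_0=0$ and $|Z_k-Z_{k-1}|\le c_k$, then*
$$
\mathbb P\Big(\max_{k\le n}|Z_k|\ge z\Big)\le2\exp\Big(-\frac{z^2}{2\sum_{k\le n}c_k^2}\Big).
$$

## III. Proposed Algorithm

Let $\widetilde p_n(i,a)$ be the fraction of the first $n$ rounds in which $j_k(i,a)=i$. The estimator of [1], which we call the *counting rule*, starts from $w_1\in[1,H]$ and sets
$$
w_{n+1}=(1-\alpha_n)w_n+\frac{\alpha_n}{1-\gamma\min_{i,a}\widetilde p_n(i,a)}. \tag{3}
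$$
Throughout, we assume $c/n\le\alpha_n\le1$ for some $c>0$. This includes harmonic and polynomial weights.

The counting rule barely reacts to a short burst of departures from one state. The following *forgetting rule* reacts before such a burst can enlarge the tables by much.

> **Algorithm 1: Double SOR Q-learning with the forgetting rule**
>
> Set $D_0(i,a)=1$ for all $(i,a)$, and $\theta_n=\log(n+1)/(n+1)$. For $n=1,2,\dots$:
>
> 1. Set $w_n=1/\max_{i,a}D_{n-1}(i,a)$.
> 2. Draw the successors, toss the coin, and apply (2).
> 3. For all $(i,a)$, set $d_n(i,a)=1-\gamma\mathbf 1_{\{j_n(i,a)=i\}}$ and $D_n(i,a)=(1-\theta_n)D_{n-1}(i,a)+\theta_nd_n(i,a)$.

Since $D_n(i,a)\in[1/H,1]$, we have $w_n\in[1,H]$.

**Theorem 1.** *Both rules are regular, and hence consistent, on every MDP.*

*Proof.* Consider (3). By Lemma 1 and a union bound, outside an event of probability $Ce^{-cs}$, the quantity $1/(1-\gamma\min\widetilde p_k)$ is within $\eta/2$ of $w^*$ for all $k\ge s$. Then
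$$
|w_k-w^*|\le\frac\eta2+H\exp\Big(-\sum_{l=s}^{k-1}\alpha_l\Big)\le\eta\qquad\text{for all }k\ge Cs .
$$

For the forgetting rule, $D_n(i,a)$ is a weighted average of its initial value and of independent variables in $[0,1]$ with mean $1-\gamma p^i_{ia}$. The weight of the initial value tends to zero. The weight of $d_k$ is $\theta_k\prod_{l=k+1}^n(1-\theta_l)$, which is nondecreasing in $k$ because $1/\theta_{k+1}-1/\theta_k\le1$. The squares of these weights therefore sum to at most $\theta_n$. By Lemma 1, a fixed deviation at time $n$ has probability at most $Ce^{-cn/\log n}$. A union bound finishes the proof. ∎

## IV. Theoretical Analysis

### A. Upper Bounds

We first reduce the confidence exponent to the growth of the tables along the worst sample path.

**Lemma 2.** *Suppose the rule is regular and, for some $g\ge0$, $\|Q_n\|\le Cn^{bg}$ on every sample path. Then $\kappa\le1+2gH_*$.*

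*Proof.* Fix $0<\eta<\lambda/2$. For $E=(E^A,E^B)=Q-(Q^*,Q^*)$, put $\Delta=\|E^A-E^B\|$ and use the norm
$$
|E|=\|E\|+\Delta/\eta .
$$
Let $F(E)$ be the pair of expected targets at $w=w^*$, minus $(Q^*,Q^*)$. As in [5], greediness gives
$$
Q^B(j,\pi^A(j))\le Q^B(j,\pi^B(j))\le Q^A(j,\pi^B(j))+\Delta,
$$
and the same holds with the tables exchanged. Also,
$$
\big|Q^B(j,\pi^A(j))-\max_aQ^*(j,a)\big|\le\|E\|+\Delta .
$$
By the property of the coefficients in (1), $\|F^A-F^B\|\le(1-\lambda)\Delta$ and $\|F\|\le(1-\lambda)(\|E\|+\Delta)$. Hence
$$
|F(E)|\le(1-\lambda+\eta)|E|. \tag{4}
$$
The update can be written as
$$
E_k=\Big(1-\frac{\beta_k}2\Big)E_{k-1}+\frac{\beta_k}2\big(F(E_{k-1})+e_k\big)+\beta_k\xi_k .
$$
Here $\xi_k$ is a martingale difference with $|\xi_k|\le C(1+|E_{k-1}|)$, and $|e_k|\le C|w_k-w^*|(1+|E_{k-1}|)$.

Fix a small $\zeta>0$; the constants $c,C$ below do not depend on it. Divide the rounds after $m$ into blocks $(s,2s]$ with $s=m,2m,4m,\dots$. Each block has bounded mass, so $1+|E_k|\le C(1+|E_s|)$ throughout the block. Put $Z_k=\sum_{s<l\le k}\beta_l\xi_l$. Lemma 1, applied to each coordinate conditionally on the first $s$ rounds, gives
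$$
\mathbb P\Big(\max_{s<k\le2s}|Z_k|>\zeta(1+|E_s|)\Big)\le Ce^{-c\zeta^2s}.
$$
By regularity, outside an event of probability $\exp(-m^{1-o(1)})$, none of these deviations occurs and $|w_k-w^*|\le\zeta$ for all $k>m$. In that case (4) yields, within each block,
$$
|E_k-Z_k|\le\Big(1-\frac{(\lambda-\eta)\beta_k}2\Big)|E_{k-1}-Z_{k-1}|+C\beta_k\zeta(1+|E_s|).
$$
Therefore
$$
|E_k|\le e^{-(\lambda-\eta)(t_k-t_s)/2}|E_s|+C\zeta(1+|E_s|).
$$
Since $t_{2s}-t_s\to b\log2$, for small $\zeta$ and large $m$ we obtain $|E_{2s}|\le2^{-b(\lambda-2\eta)/2}|E_s|+C\zeta$. Iterating over the blocks gives
$$
|E_n|\le Cm^{bg}(m/n)^{b(\lambda-2\eta)/2}+C\zeta\qquad(n\ge m).
$$
Choose $\zeta$ with $C\zeta\le\varepsilon/2$, and take $m=\lfloor n^{1/\nu}\rfloor$ with $\nu>1+2g/(\lambda-2\eta)$. The first term tends to zero, so $\kappa\le\nu$. Letting $\eta\downarrow0$ proves the lemma. ∎

The next two lemmas bound the growth, first for an arbitrary rule and then for the forgetting rule.

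**Lemma 3.** *Suppose $w_n\le\bar w$ for all $n$, and let $L>\max\{1,\bar w(1+\gamma)-1\}$. Then $\|Q_n\|\le Cn^{b(L-1)/2}$ on every sample path.*

*Proof.* Put $u=\|Q^A\|+HR/(L-1)$, and define $v$ in the same way from $Q^B$. An update of table $A$ replaces $u$ by at most $u+\beta_n(Lv-u)$. Let $q=2L/(L-1)$ and $\Phi=u^q+v^q$. Young's inequality gives
$$
u^{q-1}(Lv-u)\le\Big(L-\frac Lq-1\Big)u^q+\frac Lqv^q=\frac{L-1}2\,\Phi .
$$
The same holds for table $B$. Each round therefore multiplies $\Phi$ by at most $1+q\beta_n(L-1)/2+C\beta_n^2$. Multiply over the rounds and take the $q$th root. ∎

**Lemma 4.** *Under the forgetting rule, for every $g>2$, we have $\|Q_n\|\le Cn^{bg}$ on every sample path.*

*Proof.* Fix $(i,a)$, omit it from the notation, and let $\ell_k=\mathbf 1_{\{j_k\ne i\}}$. We have $D_k/D_{k-1}=1+\theta_k(d_k/D_{k-1}-1)$, and $\log(1+z)\ge z-z^2$ for $z\ge-1/2$. Hence
$$
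w_k\ell_k\le\frac{d_k}{D_{k-1}}\le1+\frac{\log D_k-\log D_{k-1}}{\theta_k}+H^2\theta_k .
$$
The ratio $\beta_k/\theta_k$ eventually decreases to zero, $\log D_k\in[-\log H,0]$, and $\sum\beta_k\theta_k<\infty$. Summation by parts gives
$$
\sum_{s<k\le s'}\beta_kw_k\ell_k\le t_{s'}-t_s+o(1)\qquad(s\to\infty), \tag{5}
$$
uniformly over $s'>s$ and over all sample paths.

Let $N_n=\max\{1,HR,\max_{k\le n}\|Q_k\|\}$, and write $N=N_{k-1}$. In round $k$, the target of a self-loop has absolute value at most $w_kR+(1-w_k/H)N\le N$. The target of a departure has absolute value at most $w_kR+(w_k\gamma+w_k-1)N\le(2w_k-1)N$. In both cases the bound $(1+2w_k\ell_k)N$ holds.

Consider a block $(s,s']$ of mass $\tau<1/4$. In round $k$, the positive part of the amount by which an entry exceeds $N_s$ in absolute value increases by at most $\beta_k(N_{s'}-N_s+2w_k\ell_kN_{s'})$. Summing and using (5), we get
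$$
N_{s'}-N_s\le\tau(N_{s'}-N_s)+2(\tau+o(1))N_{s'} .
$$
Thus $\log(N_{s'}/N_s)\le2\tau+O(\tau^2)+o(1)$. Divide all late rounds into blocks of mass between $\tau_0$ and $2\tau_0$. If $\tau_0$ is small, the last bound is at most $g\tau$ on each block. Hence $N_n\le Ce^{gt_n}$. ∎

**Theorem 2.** *Let $\gamma\ge1/3$. On every MDP and for every $b$,*
$$
\kappa\le\begin{cases}
1+(2H-3)H_*&\text{for the counting rule},\\
1+4H_*&\text{for the forgetting rule},\\
\max\{1,2\gamma pH\}&\text{for the constant }w_n\equiv w^*.
\end{cases}
$$

*Proof.* All three choices are regular, so Lemma 2 applies. For the first, use Lemma 3 with $\bar w=H$, noting that $H(1+\gamma)-2=2H-3\ge0$. For the second, use Lemma 4. For the third, use Lemma 3 with $\bar w=w^*$ and the identity $1+(w^*(1+\gamma)-2)H_*=2\gamma pH$. ∎

### B. A Family of Hard Examples

For $J\ge1$ and $0<p<1$, the MDP $\mathsf M_J(p)$ has one action, zero rewards, and states $(l,+)$ and $(l,-)$ for $l=1,\dots,J$. We call these two states *pair $l$*. A state $(l,\pm)$ stays put with probability $p$, and moves to each $(l',\mp)$ with probability $(1-p)/J$. The transition matrix is doubly stochastic, and $Q^*=0$. Both tables start at the vector $\phi$ with $\phi(1,\pm)=\mp1$ and all other entries zero.

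**Note 2.** The nonzero start is only a convenience. Subtracting $\phi$ from both tables gives the iterates started at zero with rewards $r^j_i=\gamma\phi(j)-\phi(i)$. This is the equivalence between initialization and shaping observed in [14].

A *history* is a finite sequence of possible transitions and coin outcomes. Every history of length $m$ has probability at least $e^{-Cm}$. Write $\operatorname{sp}(v)=\max v-\min v$, and define
$$
x_l=\frac{Q^A(l,+)-Q^A(l,-)}2,\qquad y_l=\frac{Q^B(l,-)-Q^B(l,+)}2 .
$$
Initially $(x_1,y_1)=(-1,1)$. Exchanging both the tables and the signs exchanges $x_l$ and $y_l$. This lets us treat only one of two symmetric cases whenever the argument uses $w_n$ only through bounds on it.

When $J=1$ we drop the subscript. If $f_n\in\{0,1,2\}$ states move in round $n$, then (2) gives the closed recursion
$$
\begin{aligned}
&\text{coin }A:\quad x\leftarrow(1-\beta_n)x+\beta_n\chi_ny,\\
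&\text{coin }B:\quad y\leftarrow(1-\beta_n)y+\beta_n\chi_nx,
\end{aligned}
\qquad\chi_n=w_n-1+w_n\gamma(f_n-1). \tag{6}
$$

The following lemma is a converse to Lemma 2. Its second case assumes nothing about the rule. This is needed because consistency does not control how a rule behaves after an unlikely history.

**Lemma 5.** *Consider $\mathsf M_J(p)$, any rule, and $g>0$. Suppose that for infinitely many $m$ there are a history of length $m$ and a pair $l$ for which*
$$
u:=\max\{x_l,y_l\}\ge cm^{bg},\qquad\operatorname{sp}(Q^A_m)\le8u,\qquad\operatorname{sp}(Q^B_m)\le8u .
$$
*Suppose also that either (i) the rule is regular on $\mathsf M_J(p)$, or (ii) $J=1$ and $\min\{x,y\}\ge-u/2$ after these histories. Then $\kappa\ge1+2gH_*$.*

*Proof.* **Step 1: making the sum of the entries large.** Assume $u=y_l$. Let $\Sigma$ be the sum of all entries of both tables, and let $\Sigma^B$ be the sum for table $B$. If $|\Sigma|\ge\gamma u$, put $m_1=m$.

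Otherwise, extend the history by rounds with coin $A$ in which one state of pair $l$ moves to its partner and all other states stay. Table $B$ is frozen, and
$$
\Sigma\leftarrow(1-\beta_k)\Sigma+\beta_k\big[(2-w_k/H)\Sigma^B\pm2w_k\gamma u\big].
$$
The sign depends on which state moves. Choose it to agree with the sign of $\Sigma^B$. The bracket then has a fixed sign and absolute value at least $2\gamma u$.

Stop at the first round $m_1\le Cm$ at which the added mass reaches $2$. The old value of $\Sigma$ now has weight at most $e^{-2}<1/3$, so $|\Sigma|\ge\gamma u$. Every target vector has span at most $2H\operatorname{sp}(Q^B)$, so both tables still have span at most $Cu$. In case (ii), the added rounds have $\chi_k=w_k-1\ge0$. Hence $x\ge-u/2$ persists, and $x+y\ge u/2$.

**Step 2: averaging over the later coins.** Condition on this history of length $m_1$. Let $\bar Q_k$ be the expectation of $Q_k$ over the later coins, given all transitions. The update is linear and $w_k$ does not depend on the coins. Hence $z_k=\bar Q^A_k+\bar Q^B_k$ satisfies
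$$
z_k=\Big[\Big(1-\frac{\beta_kw_k}2\Big)I+\frac{\beta_kw_k\gamma}2\widehat P_k\Big]z_{k-1},
$$
where $\widehat P_k$ is the zero–one matrix of sampled transitions. Put
$$
\Gamma_k=\prod_{m_1<s\le k}\Big(1-\frac{\beta_sw_s}{2H}\Big).
$$
For large $m$ the matrix in brackets is nonnegative, with all row sums equal to $\Gamma_k/\Gamma_{k-1}$. Thus $\operatorname{sp}(z_k)\le Cu\Gamma_k$. Moreover,
$$
\frac{\mathbf 1^\top z_k}{\Gamma_k}-\frac{\mathbf 1^\top z_{k-1}}{\Gamma_{k-1}}=\frac{\beta_kw_k\gamma}{2\Gamma_k}\,\mathbf 1^\top(\widehat P_k-I)z_{k-1}.
$$
The right side is at most $C\beta_ku$ in absolute value. Its conditional mean is zero, because the transition matrix is doubly stochastic and $w_k,\Gamma_k,z_{k-1}$ are determined by earlier rounds.

Fix $1<\nu<1+2gH_*$ and let $n=\lceil m^\nu\rceil$. Put $T=t_n-t_{m_1}$ and $W=\sum_{m_1<k\le n}\beta_kw_k$. Since $\sum_{k>m}\beta_k^2=O(1/m)$, Chebyshev's inequality shows that, with conditional probability $1-O(1/m)$,
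$$
\|\bar Q_n\|\ge cu\Gamma_n\ge cu\,e^{-W/(2H)}. \tag{7}
$$

**Step 3: limiting the rate of recovery.** Fix $\eta>0$. In case (i), the conditional probability that $w_k>w^*+\eta$ for some $k\ge m^{1+\eta}$ is at most $e^{Cm}\exp(-m^{1+\eta-o(1)})$, which tends to zero. Outside that event,
$$
W\le Hb\eta\log m+(w^*+\eta)T+C .
$$
So (7) gives
$$
\|\bar Q_n\|\ge cu\,m^{-b\eta/2}e^{-(\lambda+\eta)T/2}. \tag{8}
$$

In case (ii), averaging (6) over the coin shows that round $k$ multiplies $\bar x+\bar y$ by $1+\beta_k(\chi_k-1)/2$. The conditional mean of $\chi_k-1$ is $\mu w_k-2$, where $\mu=1+\gamma-2\gamma p>0$. Take logarithms and apply Chebyshev's inequality again. With conditional probability $1-O(1/m)$,
$$
\|\bar Q_n\|\ge cu\,e^{(\mu W-2T)/2}. \tag{9}
$$
Now $w^*/H=\lambda$ and $\mu w^*-2=-\lambda$. Use (7) if $W\le w^*T$, and (9) otherwise. Either way $\|\bar Q_n\|\ge cue^{-\lambda T/2}$, which implies (8).

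**Step 4: the failure probability.** We have $T\le b(\nu-1)\log m+C$ and $(\nu-1)\lambda/2<g$. For small $\eta$, the right side of (8) therefore tends to infinity. So $\|\bar Q_n\|\ge2\varepsilon$ with conditional probability at least $1/2$.

By Lemma 3, $\|Q_n\|\le n^C$ on every path. Whenever $\|\bar Q_n\|\ge2\varepsilon$, the later coins must therefore give $\|Q_n\|>\varepsilon$ with probability at least $\varepsilon n^{-C}$. Including the probability of the history, we obtain
$$
\mathbb P(\|Q_n\|>\varepsilon)\ge\tfrac12\varepsilon n^{-C}e^{-Cm}\ge\exp(-C'n^{1/\nu})
$$
for infinitely many $n$. Thus $\kappa\ge\nu$, and we let $\nu\uparrow1+2gH_*$. ∎

A first application gives the benchmark for a known relaxation factor.

**Corollary 1.** *On $\mathsf M_1(p)$ with $\gamma\ge1/3$, the choice $w_n\equiv w^*$ has $\kappa=\max\{1,2\gamma pH\}$.*

*Proof.* By Theorem 2 we may assume $L=w^*(1+\gamma)-1>1$. Let both states move in every round, so that $\chi_n=L$. Use coin $A$ until $x\ge0$, and afterwards always update the smaller of $x$ and $y$. If $x\le y$ and $y>0$, the increment is
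$$
\beta_n(Ly-x)\ge\beta_n(L-1)y\ge\beta_n\frac{L-1}2(x+y). \tag{10}
$$
Hence $x+y\ge cn^{b(L-1)/2}$. Apply Lemma 5 with $g=(L-1)/2$. ∎

### C. Lower Bound for the Counting Rule

The history in Corollary 1 does not harm the counting rule, because persistent departures drive $w_n$ to $1$. We instead pass the error from one pair to the next. Some pair is moving at all times, yet each pair moves so rarely that $w_n$ stays close to $H$.

**Theorem 3.** *Let $\gamma\ge0.9$, $0<p<1$ and $0<\eta\le0.1$. If $b\ge24/\eta^2$ and $J\ge1+4H/\eta$, then the counting rule on $\mathsf M_J(p)$ has*
$$
\kappa\ge1+(1-4\eta)(2H-3)H_* .
$$
*Consequently, its worst-case exponent for given $\gamma$ and $p$ tends to $1+(2H-3)H_*$ as $b\to\infty$.*

*Proof.* Put $\Lambda=2H-3\ge1.7H$ and $K=6/\eta\ge60$. In every round of our history, each pair $l$ does one of two things. It *rests* if both its states stay. It *points to* $l'$ if $(l,\pm)$ moves to $(l',\mp)$, where $l'=l$ is allowed. Both tables then remain odd in the sign, so their entries are $\pm x_l$ and $\pm y_l$. With coin $A$, the target of $x_l$ is
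$$
-(1-w_n/H)\,y_l\ \text{ if $l$ rests},\qquad w_n\gamma y_{l'}+(w_n-1)y_l\ \text{ if $l$ points to $l'$}. \tag{11}
$$
Coin $B$ is symmetric. Resting never increases $\max\{|x_l|,|y_l|\}$.

**The schedule.** At first all pairs rest and the coin is $A$. Then $w_n\to H$, $y_1=1$, and $x_1\to0$, while all other pairs remain zero. Continue until $x_1\ge-1/2$ and $w_n\ge(1-\eta)H$, and until all later rounds satisfy $\beta_nH\le\eta$ and $(K+4)(n+h)\le2Kn$.

After this, the pairs $2,3,\dots,J,1,2,\dots$ are active in turn for one *stage* each, while all other pairs rest. A stage has two parts.

1. The active pair points to the preceding pair until this part has mass at least $2/H$.
2. The active pair points to itself until this part has mass at least $K/H$.

Each stage has mass between $(K+2)/H$ and $(K+4)/H$. The coins will be specified below.

**The estimate stays large.** Fix a pair and a round $n$. The latest stage of this pair contributes at most
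$$
\frac{K+4}{H\beta_n}\le\frac{2Kn}{bH}\le\frac{\eta n}{2H}
$$
rounds up to time $n$. Each of its earlier stages is followed by $J-1$ complete stages of other pairs. Each of those has at least half the mass and smaller step-sizes, and so has at least half as many rounds. The earlier stages therefore contribute at most $2n/(J-1)\le\eta n/(2H)$ rounds.

It follows that $\min\widetilde p_n\ge1-\eta/H$, and so $1/(1-\gamma\min\widetilde p_n)\ge(1-\eta)H$. By (3), $w_n\ge(1-\eta)H$ during all stages.

**The error grows.** At the end of a stage, let $\sigma=x_{l'}+y_{l'}$ for the pair $l'$ that has just been active. We maintain the following invariant:
$$
\sigma>0,\qquad\|Q\|\le2\sigma,\qquad|x_l|,|y_l|\le\sigma/20\quad\text{for all }l\ne l'. \tag{12}
$$
It holds after the initial rest, with $l'=1$.

Let $l$ be the next active pair, and assume $y_{l'}\ge\sigma/2$. Use coin $A$ throughout the first part. By (11) and (12), the targets of $x_l$ are at least $w_n(0.45-0.05)\sigma\ge0.36H\sigma$ and at most $3H\sigma$. Their total weight in the new value of $x_l$ lies between $1-e^{-2/H}\ge1/H$ and $3/H$. At the end of this part,
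$$
x_l+y_l\ge(0.36-0.1)\sigma\ge\sigma/4,\qquad\|Q\|\le10\sigma .
$$

In the second part, choose the coin so that the smaller of $x_l,y_l$ is updated. Inequality (10) applies with $L=w_n(1+\gamma)-1$, and
$$
L-1\ge\Lambda-\eta(2H-1)\ge(1-2\eta)\Lambda .
$$
Let $\sigma'$ be the final value of $x_l+y_l$. Use $\log(1+z)\ge(1-\eta)z$ for $0\le z\le\eta$, together with $\log4\le\Lambda/H$ and $\eta K=6$. This gives
$$
\log\frac{\sigma'}\sigma\ge(1-3\eta)\frac{\Lambda K}{2H}-\log4\ge(1-4\eta)\frac\Lambda2\cdot\frac{K+4}H. \tag{13}
$$
The right side exceeds $\log200$, so all resting entries have absolute value at most $10\sigma\le\sigma'/20$. Neither $x_l$ nor $y_l$ decreases in the second part, so both lie in $[-10\sigma,\sigma'+10\sigma]$. Thus (12) is restored.

Since each stage has mass at most $(K+4)/H$, (13) shows that $\sigma\ge cm^{bg}$ at every stage end $m$, with $g=(1-4\eta)\Lambda/2$. There $u\ge\sigma/2$, and both spans are at most $4\sigma\le8u$. Theorem 1 and Lemma 5(i) give the lower bound. The last assertion follows from Theorem 2. ∎

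### D. Lower Bound for Every Consistent Rule

The preceding history has bursts of departures, and the forgetting rule detects them. To defeat every rule, we now use transitions that are typical for another MDP and control only the coins.

**Theorem 4.** *Let $\gamma\ge0.9$, and take any rule that is consistent on $\mathsf M_1(3/4)$. For every $0<p<1$, the following hold on $\mathsf M_1(p)$.*

*(a) For any deterministic step-sizes in $[0,1]$ with $\sum\beta_n=\infty$ and $\sum\beta_n^2<\infty$, we have $\mathbb P(\sup_n\|Q_n\|>B)>0$ for every constant $B$.*

*(b) For $\beta_n=b/(n+h)$ and every $b$, we have $\kappa\ge1+H_*/10$.*

*Proof.* Take step-sizes as in (a), and draw the transitions from $\mathsf M_1(3/4)$. By consistency, $w_n\to4/(4-3\gamma)$ w.p.1. Put $\gamma'=\gamma/(4-3\gamma)\ge9/13$. The coefficient in (6) then satisfies
$$
\chi_n=\chi'_n+o(1),\qquad\chi'_n=\gamma'(4f_n-1).
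$$
The variables $\chi'_n$ are independent. They take the values $-\gamma',3\gamma',7\gamma'$ with probabilities $9/16,6/16,1/16$, so their mean is $\gamma'$.

We consider two ways of setting the coins. They produce the same sequence $w_n$, because the rule does not read the coins.

In the first, every coin is $A$. Then $y_n=1$, and $x_n$ is a Robbins–Monro average of the $\chi_n$. Hence $x_n\to\gamma'$ w.p.1.

In the second, the coin is $B$ exactly when both states move. For $v_n=(x_n,y_n)^\top$, equation (6) becomes $v_n=(I+\beta_nG_n)v_{n-1}$, where
$$
G_n=\mathbf 1_{\{f_n<2\}}\begin{pmatrix}-1&\chi_n\\0&0\end{pmatrix}+\mathbf 1_{\{f_n=2\}}\begin{pmatrix}0&0\\\chi_n&-1\end{pmatrix}=G+\Xi_n+o(1).
$$
Here the $\Xi_n$ are independent, bounded and centred, and
$$
G=\frac1{16}\begin{pmatrix}-15&9\gamma'\\7\gamma'&-1\end{pmatrix}.
$$
The largest eigenvalue $\rho$ of $G$ satisfies
$$
\rho^2+\rho=\frac{63\gamma'^2-15}{256}>0.059,
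$$
so $\rho>1/20$. Since the off-diagonal entries of $G$ are positive, $\rho$ has a left eigenvector $\psi$ with positive entries.

The series $\sum\beta_n\Xi_n$ converges w.p.1. Fix one infinite sequence of transitions for which this and the preceding almost sure statements hold. We remove the noise by a standard change of variables (compare [16]). Put
$$
R_n=\sum_{k>n}\beta_k\Xi_k,\qquad\widetilde v_n=(I+R_n)v_n .
$$
Since $R_n\to0$ and $R_{n-1}=R_n+\beta_n\Xi_n$,
$$
(I+R_n)(I+\beta_nG_n)=I+R_{n-1}+\beta_n(G+o(1)).
$$
In every late round that uses the second way of setting the coins, we therefore have
$$
\widetilde v_n=\big(I+\beta_n(G+o(1))\big)\widetilde v_{n-1}. \tag{14}
$$
The $o(1)$ term depends only on the fixed transitions. For all large $n$, the matrix in (14) is nonnegative, and $\psi^\top(G+o(1))\ge\psi^\top/20$ entrywise.

Now use the first way up to a large round $n_0$ and the second way afterwards. Then $\widetilde v_{n_0}$ is close to $(\gamma',1)^\top$, and so has positive entries. By (14), $\widetilde v_n$ remains nonnegative and
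$$
\psi^\top\widetilde v_n\ge\psi^\top\widetilde v_{n_0}\prod_{n_0<k\le n}\Big(1+\frac{\beta_k}{20}\Big)\ge ce^{t_n/20}.
$$
As $v_n=(I+o(1))\widetilde v_n$, for all large $n$ we have
$$
u=\max\{x_n,y_n\}\ge ce^{t_n/20},\qquad\min\{x_n,y_n\}\ge-u/2 .
$$

Every finite prefix of this sequence of transitions and coins is a history of $\mathsf M_1(p)$. It produces the same factors and tables there, because the rule receives the same input. This proves (a). For (b), both tables have span at most $2u$, so Lemma 5(ii) applies with $g=1/20$. ∎

**Remark 1.** Part (a) rules out a deterministic bound of the kind proved for Q-learning in [6]. It does not contradict convergence. For the three choices in Theorem 2, the failure probabilities are summable, so the iterates converge w.p.1.

**Remark 2.** The restriction in Definition 1 matters. An algorithm that inspects its tables can enforce a bound, for example by clipping or by setting $w_n=1$ whenever $\|Q_{n-1}\|$ exceeds a constant larger than $HR$. Theorem 4 does not apply to such safeguards. It shows that a better estimate of $w^*$ from the samples cannot replace them.

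## V. Numerical Comparison

Table I evaluates the proved formulas at $\gamma=0.99$. The entries are worst-case confidence exponents, and no simulation is involved.

**Table I. Confidence exponents for $H=100$.**

| $p$ | Constant $w^*$ | Counting rule, limit $b\to\infty$ | Forgetting rule, any $b$ | Any consistent rule, any $b$ |
|---|---|---|---|---|
| 0.005 | $1$ | $\approx19603$ | $\le400$ | $\ge10.9$ |
| 0.5 | $99$ | $\approx9950$ | $\le203$ | $\ge6.05$ |
| 0.99 | $\approx196$ | $\approx393$ | $\le8.96$ | $\ge1.19$ |

The first and last rows illustrate two separations that grow with the horizon. If $0<p\le1/(2H)$, the true factor gives $\kappa=1$, while every consistent rule has worst-case exponent at least $H/10$. If $p=\gamma$, the true factor has worst-case exponent $2\gamma^2H$, while the forgetting rule has $\kappa<9$. In the latter case the estimate helps because it lowers the factor during runs in which the expected self-loops fail to appear.

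## VI. Conclusion

For synchronous double SOR Q-learning with harmonic step-sizes, $\gamma\ge0.9$ and $1<w^*<H$, the best worst-case confidence exponent of a consistent sample-based estimator is $\Theta(H/w^*)$. The forgetting rule attains this order. The estimator of [1] loses a further factor of order $H$ when the step-size constant is large, and no estimator in the class yields deterministically bounded iterates. The best constant multiplying $H/w^*$ lies between $1/10$ and $4$, and we have not determined it. Sampling along a single trajectory and confidence exponents for other step-size families are not covered here.
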